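\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\V}{{\cal V}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE EXACT PRICE OF AN UNKNOWN NOISE SPECTRUM}\\[2mm]
{\bf IN ADAPTIVE DENOISING OF MULTIDIMENSIONAL SIGNALS}\\[5mm]
{\sc ABSTRACT}
\end{center}

We determine how much $L(2)$ accuracy is lost when a signal is recovered from one record in Gaussian noise of unknown level and unknown spectrum. On every long window of frequencies, the spectrum is assumed close to some member of a known family $\V$. This family is compact, scale invariant, and has power growth of energy. The noise coefficients may be weakly correlated. The signal is arbitrary, provided that the blockwise Wiener oracle removes all but a logarithmically small fraction of the noise.

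We prove that the minimax ratio of the risk to the oracle risk tends to a finite constant $\Pi(\V)$, as the resolution grows and then the block width and the tolerance shrink. We give a formula for this constant. It equals 1 if and only if no two distinct members of $\V$ have an integrable difference. This holds for superpositions of anisotropic power laws. For radial spectra whose local energy exponent moves freely in $[a,b]$, $a>0$, the constant is $2b/a-1$. It is attained by a running minimum of block energies. Under a restriction on the exponents, the same constants hold for regression on a grid with stationary Gaussian errors.

\vspace{4mm}

{\bf 1. Statement of problem.} Let $d\ge1$, let $m$ be a power of two, and put $I=\{1,\dots,m\}^d$. We observe the coefficients of a signal in an orthonormal system, corrupted by noise:
\[
y_k=\theta_k+\xi_k,\qquad k\in I. \tag{1}
\]
The vector $\xi$ is centered and Gaussian. Its covariance is unknown, and in particular so is its {\it spectrum} $v_k={\bf Var}\,\xi_k$.

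{\bf We look for the smallest factor by which an estimator that knows neither $\theta$ nor $v$ must exceed the risk of the best block filter that knows both.}

The question comes from Ostrovsky and Sirota [1]. They truncate a multidimensional expansion where the energy of the next shell of empirical coefficients is smallest. This rule does not use the noise level. They claim that it is asymptotically optimal, in general after a correction, for independent or weakly dependent errors. The signal must satisfy their condition $\gamma$, which says that the ratio of successive tail energies has a limit. The rule needs some condition of this kind, since one empty shell at low frequencies stops it too early.

In regularization theory this rule is known as quasi-optimality. Bakushinskii [2] showed that no rule which ignores the noise level works against all deterministic errors. Kindermann and Neubauer [3] obtained positive results under restrictions on the errors. Bauer and Rei\ss{} [4] proved optimality up to a constant, on average over a prior. Jahn [5] treated white noise of unknown level.

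When $v$ is known, blockwise shrinkage attains the factor 1 (Efromovich and Pinsker [6], Cavalier and Tsybakov [7]). When the correlation is unknown, the confusion of trend with noise is a basic difficulty; see the survey [8]. Existing methods use a smooth trend [9], a parametric noise model [10], sparsity at each resolution level [11], or a penalty that depends on the covariance [12].

We have not found in the literature either the best factor for a nonparametric family of noise spectra or a criterion for it to equal 1. We obtain both, with no smoothness or self-similarity condition on the signal.

Some of our tools are borrowed. Block filters come from [6]. A ratio criterion was used by Eldar and Merhav [13] for linear estimation with uncertain signal covariance. Minima of empirical energies appear in [1], and minima over time are used to track noise in speech processing [14].

\vspace{3mm}

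{\bf 2. Notation. Assumptions. Construction of the estimators.} Put $X=[0,\infty)^d\setminus\{0\}$, $|x|=\max_j|x_j|$ and $e=(1,\dots,1)$. A {\it noise family} is a nonempty set $\V$ of positive continuous functions on $X$ with three properties.

(V1) If $g\in\V$ and $c,t>0$, then $c\,g(t\,\cdot)\in\V$.

(V2) The set $\{g\in\V:\ g(e)=1\}$ is compact for locally uniform convergence.

(V3) For some $0<a\le b$ and $K\ge1$, all $g\in\V$ and all $|x|\le|z|$,
\[
K^{-1}(|z|/|x|)^a\le\frac{|z|^dg(z)}{|x|^dg(x)}\le K(|z|/|x|)^b .
\]
White noise corresponds to $a=b=d$.

{\it Cells.} Let $\eps$ be a small negative power of two, and $N_0=2^{[\sqrt{\log m}]}$. The {\it core} is $Q_0=\{k\in I:|k|\le N_0\}$. Each shell $W(N)=\{N<|k|\le2N\}$, $N=N_0,2N_0,\dots,m/2$, is cut into cubes of side $\eps N$, called {\it cells}. For a cell $Q$, let $\#Q$ be its cardinality and $|Q|=\max_{k\in Q}|k|$. Let $s_Q$ and $v_Q$ be the averages of $\theta_k^2$ and $v_k$ over $Q$, and put $\tau_Q=s_Q+v_Q$.

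{\it The oracle.} A {\it filter} $\lambda$ keeps $y_k$ on the core and multiplies $y_k$ by $\lambda_Q\in[0,1]$ on each cell $Q$. Its risk, and the least such risk, are
\[
R(\lambda)=\sum_{k\in Q_0}v_k+\sum_Q\#Q\,\big[(1-\lambda_Q)^2s_Q+\lambda_Q^2v_Q\big],
\]
\[
R^*=\sum_{k\in Q_0}v_k+\sum_Q\#Q\,\frac{s_Qv_Q}{\tau_Q}.
\]

{\it Assumptions.} Put $V=\sum_{k\in I}v_k$. A pair $(\theta,v)$ is {\it admissible} if it satisfies the next two conditions. First, for every $N\ge\eps N_0$ there is $g\in\V$, which may depend on $N$, such that
\[
|v_k/g(k)-1|\le\eps\qquad\text{for all }k\in I\text{ with }N\le|k|\le N/\eps. \tag{2}
\]
Second, the oracle removes most of the noise:
\[
R^*\le V/\log m. \tag{3}
\]
This is the only condition on the signal. Some such condition is needed, since a noiseless signal drawn from the law of the noise cannot be told from pure noise.

On the correlations we assume only that the covariance matrix $\Sigma_Q$ of $\xi_Q=(\xi_k)_{k\in Q}$ satisfies, for each cell,
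\[
\|\Sigma_Q\|\le(\log m)^{-2}\,{\rm tr}\,\Sigma_Q. \tag{4}
\]
The quantity to be found is
\[
{\cal R}(m,\eps)=\inf_{\hat\theta}\ \sup\ \frac{\E\|\hat\theta-\theta\|^2}{R^*}.
\]
The infimum is over all estimators. The supremum is over all signals and Gaussian noises satisfying (2), (3) and (4).

{\it The general estimator.} Let $T_Q$ be the average of $y_k^2$ over $Q$, rounded to the nearest integer power of $1+\eps/8$. The rounding only removes questions of measurability. An admissible pair is {\it compatible} with $T$ if $|\tau_Q/T_Q-1|\le\eps$ for all cells. Choose a filter $\hat\lambda$ which minimizes, to within $\eps$,
\[
\sup\{R(\lambda)/R^*:\ (\theta,v)\text{ is compatible with }T\}, \tag{5}
\]
and apply it to $y$. If there is no compatible pair, take $\hat\lambda=1$.

{\it The running minimum estimator.} This one uses only the lower exponent $a$:
\[
h_Q=\min_{Q':\,|Q'|\ge|Q|}\Big(\frac{|Q|}{|Q'|}\Big)^{a-\sqrt\eps-d}T_{Q'},\qquad
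\hat\lambda_Q=\Big(1-(1+\sqrt\eps)\frac{h_Q}{T_Q}\Big)_+ . \tag{6}
\]

\vspace{3mm}

{\bf 3. Main results.} Call $g,g'\in\V$ {\it confusable} if $\int_X|g-g'|<\infty$. Take pairwise confusable $g_1,\dots,g_l\in\V$ and a probability vector $p$. Put $\bar g=\sum p_ig_i$ and $G=\max_ig_i$. Define $\Pi=\Pi(\V)$ as the least number in $[1,\infty]$ such that, for all these choices,
\[
\sum_ip_i\int_X\frac{(g_i-\bar g)^2}{G}\ \le\ (\Pi-1)\sum_ip_i\int_Xg_i\Big(1-\frac{g_i}{G}\Big). \tag{7}
\]

{\bf Theorem 1.} {\it For every noise family $\V$,
\[
\lim_{\eps\to0}\liminf_{m\to\infty}{\cal R}(m,\eps)=\lim_{\eps\to0}\limsup_{m\to\infty}{\cal R}(m,\eps)=\Pi(\V).
\]
The estimator (5) attains this limit.}

\vspace{2mm}

We compute $\Pi$ for two families. Let $\Phi$ be a set of positive continuous functions on $\{u\in X:|u|=1\}$, compact in the uniform norm. The family ${\cal M}_{a,b}$ consists of all superpositions of anisotropic power laws,
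\[
g(x)=\int|x|^{\alpha-d}\phi(x/|x|)\,\mu(d\alpha,d\phi),
\]
where $\mu$ is a finite nonzero positive measure on $[a,b]\times\Phi$. The family $\V_{a,b}$ consists of all $g(x)=|x|^{-d}U(\log|x|)$ such that $\log U$ is Lipschitz with derivative in $[a,b]$. Both are noise families when $0<a\le b$. Property (V2) follows from weak compactness of measures for the first, and from the Arzel\`a--Ascoli theorem for the second.

\vspace{2mm}

{\bf Theorem 2.} {\it (i) For every noise family, $\Pi(\V)<\infty$. Moreover, $\Pi(\V)=1$ if and only if no two distinct members of $\V$ are confusable.

(ii) $\Pi({\cal M}_{a,b})=1$.

(iii) $\Pi(\V_{a,b})=2b/a-1$.}

\vspace{2mm}

{\bf Theorem 3.} {\it Let $a>0$. For every $b\ge a$, the estimator (6), which does not depend on $b$, attains the limit $2b/a-1$ of Theorem 1 for the family $\V_{a,b}$.}

\vspace{2mm}

The constant in (iii) tends to infinity as $a\to0$ or $b\to\infty$. So neither side of (V3) can simply be dropped.

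{\bf Remark 1.} Up to a factor $1+C\eps$, the oracle is at least as good as truncation at $|k|\le N$, for every $N\in[N_0,m]$. Indeed, moving $N$ up to a cell boundary does not increase the bias, and by (11) below it multiplies the variance by at most $1+C\eps$.

{\bf Remark 2.} Suppose that $\xi$ is not Gaussian but is a linear transform of independent standardized variables with bounded fourth moments. Then the upper bounds hold for the risk restricted to an event whose probability tends to one uniformly. See the end of part D.

\vspace{3mm}

{\bf 4. Signals on a grid in stationary noise.} Let $x_i$, $i\in\{1,\dots,M\}^d$, be the midpoints of the uniform grid in $[-1,1]^d$, and put $n=M^d$. We observe
\[
y(i)=f(x_i)+\zeta(i).
\]
Here $\zeta$ is a centered stationary Gaussian field on ${\bf Z}^d$ with spectral density $S$ on $[-\pi,\pi]^d$, so that ${\bf Var}\,\zeta(i)=\int S$. The loss is $\|\hat f-f\|_n^2=n^{-1}\sum_i(\hat f-f)^2(x_i)$.

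Let $\bar S$ be the average of $S$ over sign changes of the coordinates. We assume
\[
\bar S(\omega)=L(\omega)\,g(\omega),\qquad\omega\in[0,\pi]^d,\quad g\in\V. \tag{8}
\]
The function $L\ge0$ is bounded outside each neighbourhood of zero. As $\omega\to0$, it is equivalent to a slowly varying function of $|\omega|$. Both $L$ and $g$ are unknown, and $g$ may change with $n$.

Expand the data in the discrete cosine basis
\[
\phi_k(i)=c_k\prod_{j=1}^d\cos\frac{\pi(k_j-1)(i_j-1/2)}{M},\qquad\|\phi_k\|_n=1.
\]
Let $m$ be the largest power of two not exceeding $M/\log M$. The coefficients with $|k|\le m$ form the model (1). We apply the estimator (5) to them and estimate the others by zero. The oracle risk is now $R_n^*=R^*+\sum_{|k|>m}\theta_k^2$.

\vspace{2mm}

{\bf Theorem 4.} {\it Let $\V$ be a noise family with $d-2<a\le b<d+1$. For every $\eta>0$ and all sufficiently small $\eps$, the following holds. For every $L$ as above,
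\[
\limsup_{n\to\infty}\ \sup\ \frac{\E\|\hat f-f\|_n^2}{R_n^*}\le\Pi(\V)+\eta,
\]
where the supremum is over all noises (8) with this $L$ and all $f$ satisfying (3). For any sequence of estimators, the lower limit of this supremum is at least $\Pi(\V)-\eta$ when $L=1$. If $\V=\V_{a,b}$, the estimator (6) may be used in place of (5).

If the noise level is fixed by $g(e)=1$, then every H\"older function $f$, of any positive order, satisfies (3) for large $n$.}

\vspace{3mm}

{\bf 5. Proofs.} In parts A--F the constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $\V$ unless stated otherwise. We take $\eps$ small and $m$ large in terms of $\eps$.

\vspace{2mm}

{\bf A. Preliminary facts.} Identify $k$ with the cube $\prod_j(k_j-1,k_j]$, and put $\Omega=(0,m]^d\setminus Q_0$. We regard $s,v,\tau,T,\lambda$ as functions on $\Omega$ that are constant on cells. On the core we set $v(x)=v_k$ and $1/\tau=1/T=0$.

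Write $\ell(\lambda)=(1-\lambda)^2s+\lambda^2v$ and $\lambda^*=s/\tau$. Then
\[
R^*=\int v\,(1-v/\tau),\qquad\ell(\lambda)=\ell(\lambda^*)+\tau(\lambda-\lambda^*)^2. \tag{9}
\]
A little extra shrinkage costs little: for $\lambda'\in[0,1]$ and $u\ge1$,
\[
1-\lambda=\min\{1,u(1-\lambda')\}\quad\Longrightarrow\quad\ell(\lambda)\le u^2\ell(\lambda'). \tag{10}
\]

By (V1)--(V3), $g(z)/g(x)\to1$ as $|z-x|/|x|\to0$, uniformly in $g\in\V$ and $x$. So (2) has the following three consequences.

(a) The function $P(x)=|x|^dv(x)$ satisfies
\[
c\,(|z|/|x|)^{a/2}\le P(z)/P(x)\le C(|z|/|x|)^{2b},\qquad N_0/2\le|x|\le|z|\le m. \tag{11}
\]
To see this, apply (2) and (V3) repeatedly, in steps of a fixed large ratio.

(b) For each $\delta>0$ there is $\rho>0$ such that $|v(z)/v(x)-1|\le\delta$ whenever $x,z\in\Omega$, $|z-x|\le\rho|x|$ and $\eps\le\rho$.

(c) Consider a sequence with $\eps\to0$, $\eps N_0\to\infty$ and $N_0\le N=o(m)$. Then a subsequence of the functions $v(Nx)/v(Ne)$ converges locally uniformly on $X$ to a member of $\V$. This follows from (V2) and from (2) on the window $[\sqrt\eps N,N/\sqrt\eps]$.

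Now take an admissible pair and write $r=R^*$. The core gives $r\ge cP(N_0e)$. By (3), the core carries at most half of $V$, so $V\asymp P(me)$. Hence
\[
r\log m\le V\asymp P(me)\le Cm^{2b}r. \tag{12}
\]
Define the {\it scale} of the pair as the least power of two $N\ge N_0$ with $P(Ne)\ge r$. By (11) and (12), it exists and satisfies
\[
P(Ne)\asymp r,\qquad(m/N)^{2b}\ge c\log m. \tag{13}
\]
Finally, the cells with $|Q|=m$ carry noise energy at least $c\eps V$. Therefore
\[
\mu_*:=\min_{|Q|=m}\frac{s_Q}{\tau_Q}\le\frac{Cr}{\eps V}\le\frac{C}{\eps\log m}. \tag{14}
\]

\vspace{2mm}

{\bf B. Proof of Theorem 2.} We use two remarks on (7). First, its left side is at most $\sum p_i\int(G-g_i)^2/G$. Second, let $g\le g'$ be confusable. Give them the weights $p$ and $1-p$, divide (7) by $p$, and let $p\to0$. This gives
\[
\int\frac{(g'-g)^2}{g'}\le(\Pi-1)\int g\Big(1-\frac g{g'}\Big). \tag{15}
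\]

(i) Fix $g=g_i$ and put $u=g/G$. For finiteness it suffices to prove that $\int(G-g)\le C\int g(1-u)$.

The function $G$ also satisfies (V3). So on any two consecutive dyadic shells of $X$, the function $u$ varies by at most the factor $D=K^24^b$. Call a shell {\it low} if $\inf u<1/(2D)$ on it. On the other shells, $G-g\le2Dg(1-u)$.

On a low shell and on the next one we have $u\le1/2$. The integrals of $G$ over the shells tend to infinity, while $G-g$ is integrable. So if low shells exist, there is a last one. Let $W$ be the shell after it. Then
\[
\int_WG\le2\int_W(G-g)\le4D\int g(1-u).
\]
By (V3), the integral of $G$ over all earlier shells is at most $C\int_WG$. Thus $\Pi<\infty$.

The left side of (7) always vanishes if and only if there is no pair of distinct confusable members. This proves the second assertion.

(ii) Let $g,g'\in{\cal M}_{a,b}$ be confusable. For almost every direction $u$, the function
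\[
F(t)=e^{dt}(g-g')(e^tu)=\int_{[a,b]}e^{\alpha t}\,\nu(d\alpha)
\]
is integrable on the line. Here $\nu$ is a finite signed measure depending on $u$.

The Laplace transform $\int_0^\infty e^{-zt}F(t)\,dt$ is analytic for ${\rm Re}\,z>0$. For ${\rm Re}\,z>b$ it equals $\int(z-\alpha)^{-1}\nu(d\alpha)$, which is analytic outside $[a,b]$ and vanishes at infinity. Since $a>0$, the two functions glue to an entire function. By Liouville's theorem it is zero. So $F=0$ on $(0,\infty)$, and everywhere by analyticity. By continuity, $g=g'$.

(iii) We first prove an inequality on an interval $[t_0,t_1]$. Suppose that $0<U\le H$, that $\log U$ is Lipschitz with derivative at most $b$, and that $He^{-at}$ is nondecreasing. Put
\[
D=(H-U)^2/H,\qquad O=U(1-U/H).
\]
We claim that
\[
a\int_{t_0}^{t_1}D\le2(b-a)\int_{t_0}^{t_1}O+D(t_1). \tag{16}
\]
With $u=U/H$ we have $\partial D/\partial H=1-u^2\ge0$ and $\partial D/\partial U=-2(1-u)$. Hence the singular part of the measure $dD$ is nonnegative, and almost everywhere
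\[
D'\ge aH(1-u^2)-2bHu(1-u)=aD-2(b-a)O.
\]
Integration gives (16).

The family $\V_{a,b}$ is closed under maxima, so (16) applies to the radial profiles $U$ of $g_i$ and $H$ of $G$. Here $D$ is integrable, so $D(t_1)\to0$ along some sequence $t_1\to\infty$. Also
\[
\int_X|x|^{-d}F(\log|x|)\,dx=d\int F(t)\,dt .
\]
The first remark now gives $\Pi-1\le2(b-a)/a$.

For the converse, let $a<b$ and take $g=|x|^{b-d}$, $g'=\max(|x|^{a-d},|x|^{b-d})$ in (15). The two integrals there equal
\[
\frac{2d(b-a)^2}{ab(2b-a)}\qquad\text{and}\qquad\frac{d(b-a)}{b(2b-a)}.
\]
Their ratio is $2(b-a)/a$. \hfill$\Box$

\vspace{2mm}

{\bf C. One filter for all compatible pairs.} This is the main step. The pairs compatible with a given $T$ may have very different scales and very different oracle risks.

\vspace{1mm}

{\bf Lemma.} {\it For every $\eta>0$ there is $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $m\ge m_0(\eps,\eta)$, then for every $T$ there is a filter $\lambda$ such that $R(\lambda)\le(\Pi+\eta)R^*$ for all pairs compatible with $T$.}

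\vspace{1mm}

{\it Proof.} Suppose not. Then there is a sequence of counterexamples $T$ with $\eps\to0$ and $\eps N_0\to\infty$. We omit the index of the sequence and pass to subsequences freely.

For each $T$, choose a compatible pair of the smallest scale. Call it the {\it reference pair}, and denote its spectrum, oracle risk and scale by $v^0,r^0,N^0$.

{\it Step 1. Compatible spectra agree at high frequencies.} Let another compatible pair have spectrum $v$, oracle risk $r$ and scale $N\ge N^0$. We claim that for every $\delta>0$ there is $A(\delta)$ such that, far enough along the sequence,
\[
|v^0(x)/v(x)-1|\le\delta\qquad\text{for }A(\delta)N<|x|\le m. \tag{17}
\]

Take a shell $W(J)$ with $J\ge AN$. By (11) and (13), $v\ge cA^{a/2}rJ^{-d}$ there. Since $\int_\Omega vs/\tau\le r$, the part of the shell where $s/\tau>\delta'$ has volume at most $CJ^dA^{-a/2}/\delta'$. The same holds for the reference pair.

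Fix $\rho>0$. For large $A$, every $x$ in the shell lies within $\rho J$ of a point $z$ of the shell outside both exceptional sets. At $z$, both $v/T$ and $v^0/T$ lie between $(1-\delta')(1-\eps)$ and $1+\eps$. For small $\delta'$ and $\rho$, fact (b) gives (17).

Taking $\delta=1/2$ in (17) and using (11) and (13), we obtain
\[
N^dv^0(Ne)\asymp N^dv(Ne)\asymp r,\qquad r\ge c\,(N/N^0)^{a/2}r^0. \tag{18}
\]

{\it Step 2. Passing to the limit.} Take a sequence of compatible pairs. Measure frequency in a unit comparable to $N$, and energy in a unit comparable to $r$. By (c) and (18), we may assume that $v\to g$ and $v^0\to g'$ locally uniformly, with $g,g'\in\V$. The functions $1/T\le(1+\eps)/v$ are locally bounded. So we may also assume that $1/T\to w$ in the weak$^*$ topology of $L^\infty$ on each compact subset of $X$.

Since $1/\tau=(1+O(\eps))/T$, formula (9) gives, in these units,
\[
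gw\le1,\quad g'w\le1,\quad\int g(1-gw)\le\liminf r,\quad\int g'(1-g'w)\le\liminf r^0. \tag{19}
\]
Both bounds are finite by (18).

Moreover, $g$ and $g'$ are confusable. Indeed, $g/g'\ge gw$, so $(g'-g)_+\le g'(1-gw)$. By (17), $g'\le2g$ for large $|x|$. Hence $(g'-g)_+$ is integrable at infinity, and so is $(g-g')_+$ by symmetry. Near zero both functions are integrable by (V3).

{\it Step 3. Solving the limit problem.} Apply Step 2 to the reference pair itself, in the units $N^0=r^0=1$. Call the limits $g^0$ and $w^0$. Put $O(g)=\int g(1-gw^0)$, and let $\|\cdot\|_0$ be the norm of $L^2(w^0dx)$.

Let ${\cal S}$ be the set of $g\in\V$ that are confusable with $g^0$ and satisfy $gw^0\le1$ and $O(g)<\infty$. It contains $g^0$. For $g\in{\cal S}$ we have $\|g-g^0\|_0^2\le\int|g-g^0|<\infty$. We claim that some $h\in g^0+L^2(w^0dx)$ satisfies
\[
\|h-g\|_0^2\le(\Pi-1)\,O(g)\qquad\text{for all }g\in{\cal S}. \tag{20}
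\]

We argue as in the usual proof of Kirszbraun's theorem. Closed balls in a Hilbert space are weakly compact, so it suffices to treat finitely many $g_1,\dots,g_l\in{\cal S}$. For these, $w^0\le1/\max_ig_i$. Hence (7) shows that, for every probability vector $p$,
\[
\sum_ip_i\big[\|h-g_i\|_0^2-(\Pi-1)O(g_i)\big]\le0\qquad\text{at }h=\sum_ip_ig_i .
\]
The left side is convex in $h$ and linear in $p$. The minimax theorem, applied on the convex hull of the $g_i$, gives one $h$ that works for all $p$. This proves (20).

{\it Step 4. The filter.} Fix $\delta\in(0,1)$. Choose a continuous $\varphi$ with compact support in $X$ such that $\|g^0(1+\varphi)-h\|_0\le\delta$. Let $\tilde\varphi$ be the step function of its cell averages, in the reference units. Let $1-\lambda'$ be the point of $[0,1]$ nearest to $v^0(1+\tilde\varphi)/T$, and put
\[
1-\lambda=\min\{1,(1+\delta)(1-\lambda')\}.
\]
By assumption there are compatible pairs, with $v,r,N$ as above, for which $R(\lambda)>(\Pi+\eta)r$. Fix a large $A$ and split $\Omega$ into three zones.

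In the zone $|x|>AN$ we have $\tilde\varphi=0$, and $|v^0/v-1|\le\delta/3$ by (17). So $1-\lambda=\min\{1,u(1-\lambda^*)\}$ with $1\le u\le1+2\delta$. Apply (10) there with $\lambda^*$, and elsewhere with $\lambda'$. With (9) we get
\[
R(\lambda)\le(1+2\delta)^2\Big[r+\int_{\Omega\cap\{|x|\le AN\}}\frac{\big(v^0(1+\tilde\varphi)\,\tau/T-v\big)^2}{\tau}\Big]. \tag{21}
\]

The integrand is at most $C_\varphi(v^0+v)$. By (11) and (18), the zone $|x|\le N/A$ contributes at most $C_\varphi A^{-a/2}r$.

Let $Z$ be the integral over the remaining zone, $N/A<|x|\le AN$. There are two cases.

Suppose first that $N/N^0$ is bounded. Apply Step 2 in the reference units. Then $v\to g\in{\cal S}$ and $r\to r_\infty\ge O(g)$, and $r_\infty\ge c$ by (18). By (20),
\[
\limsup\frac Zr\le\frac{\|g^0(1+\varphi)-g\|_0^2}{r_\infty}\le\big(\sqrt{\Pi-1}+C\delta\big)^2 .
\]

Suppose next that $N/N^0\to\infty$. Apply Step 2 in the units $N=r=1$. Eventually $\tilde\varphi=0$ in our zone. By (18), $r^0\to0$, so (19) forces $w=1/g'$. Hence $g\le g'$ and $\int g(1-g/g')\le1$. By (15),
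\[
\limsup\frac Zr\le\int\frac{(g'-g)^2}{g'}\le\Pi-1 .
\]

In both cases (21) yields
\[
\limsup\frac{R(\lambda)}r\le(1+2\delta)^2\Big[1+\big(\sqrt{\Pi-1}+C\delta\big)^2+C_\varphi A^{-a/2}\Big].
\]
Choose first $\delta$ small and then $A$ large. The right side becomes less than $\Pi+\eta$, which is a contradiction. \hfill$\Box$

\vspace{2mm}

{\bf D. The upper bound in Theorem 1.} Let ${\cal G}$ be the event that, for all cells,
\[
\big|\,\|\xi_Q\|^2-\#Q\,v_Q\big|\le\frac\eps8\,\#Q\,v_Q,\qquad
|\langle\theta_Q,\xi_Q\rangle|\le\frac\eps8\,\#Q\sqrt{s_Qv_Q}.
\]
A centered Gaussian vector with covariance $\Sigma$ satisfies, by [15, Lemma 1],
\[
\PP\Big(\big|\,\|\xi\|^2-{\rm tr}\,\Sigma\big|>2\sqrt{t\,{\rm tr}\,\Sigma^2}+2t\|\Sigma\|\Big)\le2\exp(-t).
\]
Together with (4) and the usual Gaussian tail bound, this gives
\[
\PP({\cal G}^c)\le4m^d\exp(-c\eps^2\log^2m). \tag{22}
\]

On ${\cal G}$ the true pair is compatible with $T$. Also, for every filter at once, the loss on each cell is at most $(1+\eps)\#Q\,\ell(\lambda_Q)$. The loss on the core has mean $\sum_{k\in Q_0}v_k$. So the Lemma gives
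\[
\E\big[\|\hat\theta-\theta\|^2;\,{\cal G}\big]\le(1+\eps)(\Pi+\eta+\eps)R^*. \tag{23}
\]

It remains to treat ${\cal G}^c$. By (14) there is a cell $Q$ with $|Q|=m$ and $s_Q\le v_Q$. We claim that always
\[
\|\hat\theta-y\|^2\le Cm^dT_Q. \tag{24}
\]
If no pair is compatible, the left side is zero. Otherwise take any compatible pair and mark its quantities by primes. Then
\[
\|\hat\theta-y\|^2\le C\int_\Omega(1-\hat\lambda)^2(s'+v')\le C\big(R'(\hat\lambda)+V'\big)\le CV',
\]
by the Lemma and (3). By (11) and (12), $V'\le Cm^dv'_Q\le Cm^dT_Q$. This proves (24).

We have $\E T_Q^2\le Cv_Q^2$, $m^dv_Q\le CV$ and $\E\|\xi\|^4\le3V^2$. Hence $\E\|\hat\theta-\theta\|^4\le CV^2$. By the Cauchy--Schwarz inequality, (12) and (22), the event ${\cal G}^c$ contributes $o(R^*)$ uniformly. \hfill$\Box$

For Remark 2, use Chebyshev's inequality instead of (22). In that setting ${\bf Var}\|\xi_Q\|^2=O({\rm tr}\,\Sigma_Q^2)$, so each cell fails with probability $O(\eps^{-2}\log^{-2}m)$. There are $O(\eps^{-d}\log m)$ cells. So $\PP({\cal G})\to1$, and (23) is unchanged.

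\vspace{2mm}

{\bf E. The lower bound in Theorem 1.} Take $g_i,p_i,G$ as in (7), with a positive left side. If there is no such choice, take $l=1$ and let $G$ be $g_1$ plus a nonzero nonnegative continuous function with compact support. Put
\[
\Delta=\sum_ip_i\int\frac{(g_i-\bar g)^2}G,\qquad O=\sum_ip_i\int g_i\Big(1-\frac{g_i}G\Big)>0.
\]
It suffices to obtain the lower bound $1+\Delta/O$. In this part, constants may also depend on $g_i$ and $G$.

Let $N\asymp\sqrt m$ be a power of two. Let $v_k^i$ and $t_k$ be the averages of $g_i(x/N)$ and $G(x/N)$ over the unit cube $k$. Under hypothesis $i$, let all the following variables be independent:
\[
\xi_k\sim{\cal N}(0,v_k^i),\qquad\theta_k\sim{\cal N}(0,t_k-v_k^i).
\]
These noises satisfy (2) and (4) for large $m$.

The law of $y$ does not depend on $i$. Given $y$, the variable $\theta_k$ has mean $(1-v_k^i/t_k)y_k$ and variance $v_k^i(1-v_k^i/t_k)$. Put $\bar v_k=\sum p_iv_k^i$. For any estimator $\tilde\theta$, Fatou's lemma gives
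\[
\sum_ip_i\E_i\|\tilde\theta-\theta\|^2\ge\sum_{i,k}p_i\Big[v_k^i\Big(1-\frac{v_k^i}{t_k}\Big)+\frac{(v_k^i-\bar v_k)^2}{t_k}\Big]\ge N^d\big(O+\Delta-o(1)\big). \tag{25}
\]

Next we bound the oracle. Let a superscript $\eps$ denote averaging over the cells of all dyadic shells of $X$. The function $R^*$ is concave in the numbers $s_Q$, and the core contributes $o(N^d)$. Hence
\[
\sum_ip_i\E_iR^*\le N^d\big(O_\eps+o(1)\big),\qquad O_\eps=\sum_ip_i\int g_i^\eps\Big(1-\frac{g_i^\eps}{G^\eps}\Big). \tag{26}
\]
As $\eps\to0$, the integrands converge pointwise. They are dominated by $G^\eps-g_i^\eps$, which converges in $L^1$. So $O_\eps\to O$.

Finally we restrict the priors to admissible signals. Fix $B>0$. All signals in the ball $\|\theta\|^2\le BN^d$ satisfy (3) for large $m$, because $V\ge cN^d(m/N)^a$.

Let $\hat\theta$ have maximal ratio $\varrho$, and let $\tilde\theta$ be its projection onto this ball. For $\theta$ in the ball, the risk of $\tilde\theta$ is at most $\varrho R^*$. For other $\theta$, its loss is at most $4\|\theta\|^2$. Since $\E_i\|\theta\|^4\le CN^{2d}$, those signals contribute at most $CN^d/B$. By (25) and (26),
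\[
O+\Delta\le O_\eps\liminf_{m\to\infty}{\cal R}(m,\eps)+C/B.
\]
Let $B\to\infty$ and then $\eps\to0$. \hfill$\Box$

\vspace{2mm}

{\bf F. Proof of Theorem 3.} Put $a'=a-\sqrt\eps$ and $b'=b+\sqrt\eps$. For the family $\V_{a,b}$, applying (2) in dyadic steps improves (11) to
\[
(1-C\eps)(|z|/|x|)^{a'}\le P(z)/P(x)\le(1+C\eps)(|z|/|x|)^{b'}
\]
for $x,z\in\Omega$ with $|x|\le|z|$. Define
\[
\tilde v(x)=|x|^{-d}\inf_{z\in\Omega}P(z)\max\big\{(|x|/|z|)^{a'},(|x|/|z|)^{b'}\big\}.
\]
Then $\tilde v\in\V_{a',b'}$, and $(1-C\eps)v\le\tilde v\le v$ on $\Omega$. Put
\[
\tilde\tau=\tau\tilde v/v,\qquad\tilde h(x)=\inf\big\{(|x|/|z|)^{a'-d}\,\tilde\tau(z):\ z\in\Omega,\ |z|\ge|x|\big\}.
\]
The function $\tilde h$ is radial, $|x|^{d-a'}\tilde h$ is nondecreasing, and $\tilde v\le\tilde h\le\tilde\tau$.

A cell $Q'$ contains a point $z$ with $|z|\ge|x|$, where $x\in Q$, exactly when $|Q'|\ge|Q|$. So on the event ${\cal G}$ we have $h_Q/T_Q=(1+O(\eps))\,\tilde h/\tilde\tau$ throughout $Q$. Thus $1-\hat\lambda=\min\{1,u\tilde h/\tilde\tau\}$ with $1\le u\le1+2\sqrt\eps$. By (9) and (10),
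\[
R(\hat\lambda)\le(1+C\sqrt\eps)\Big[r+\int_\Omega\frac{(\tilde h-\tilde v)^2}{\tilde h}\Big].
\]

Apply (16), with $a'$ and $b'$, to the radial profiles of $\tilde v$ and $\tilde h$ on $(\log N_0,\log m]$. On the right side, $\int_\Omega\tilde v(1-\tilde v/\tilde h)\le\int_\Omega v(1-v/\tau)\le r$. At $|x|=m$ we have $1-\tilde v/\tilde h=\mu_*$. So by (14) the boundary term is at most
\[
CV\mu_*^2\le Cr/(\eps^2\log m)=o(r).
\]
Therefore, on ${\cal G}$,
\[
R(\hat\lambda)\le(1+C\sqrt\eps)\big(2b'/a'-1+o(1)\big)\,r.
\]
Inequality (24) also holds, since $\|\hat\theta-y\|^2\le C\int_\Omega h\le Cm^dT_Q$ for every cell with $|Q|=m$. We conclude as in part D. \hfill$\Box$

\vspace{2mm}

{\bf G. Proof of Theorem 4.} Here constants may also depend on $L$. We first verify (2) and (4). Put $\Gamma(x)=\bar S(\pi x/M)$. By Parseval's identity and the standard bound for the Dirichlet kernel,
\[
v_k=\frac{(2\pi)^d}n\int_{[0,M]^d}\Gamma(x)F_k(x)\,dx,
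\]
where $F_k$ is a product of $d$ probability densities. The $j$-th of them is at most $C(1+|x_j-k_j|)^{-2}$.

Let $|k|=N\le m$. Use (V3) and Potter's bounds for slowly varying functions [16, Theorem 1.5.6]. For any small $\iota>0$ they give
\[
\Gamma(x)\le C\,\Gamma(k)\max\big\{(|x|/N)^{a-d-\iota},\,(|x|/N)^{b-d+\iota}\big\}.
\]
Consider a dyadic shell $|x|\asymp J$ outside the zone $N/2\le|x|\le2N$. Its $F_k$-mass is at most $CJ^d/N^2$ if $J\le1$, at most $CJ/N^2$ if $1\le J\le N$, and at most $C/J$ if $J\ge N$. We sum over $J$, using $a>\max(0,d-2)$ and $b<d+1$. The complement of the zone contributes at most $CN^{-\kappa}\Gamma(k)$ to the integral, for some $\kappa>0$.

Inside the zone, $\Gamma\le C\Gamma(k)$. Moreover, $F_k$ puts mass $1-O(N^{-1/2})$ within distance $\sqrt N$ of $k$. Hence $v_k\le C\Gamma(k)/n$ for all $k\in I$, and
\[
v_k=(1+o(1))\,(2\pi)^d\,\Gamma(k)/n\qquad\text{uniformly in }\eps N_0\le|k|\le m\text{ and }g\in\V. \tag{27}
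\]
Since $m/M\to0$, the factor $L$ is asymptotically constant on each window of ratio $1/\eps$. This proves (2) for large $n$.

Now let $Q\subset W(N)$ be a cell. Split $\zeta$ into two independent fields, with spectrum inside and outside $N/2\le M|\omega|/\pi\le4N$. The first contributes to $\Sigma_Q$ a matrix of norm at most $Cv_Q$, because $S\le2^d\bar S$. The second contributes a matrix of trace at most $CN^{-\kappa}\#Q\,v_Q$. So
\[
\|\Sigma_Q\|/{\rm tr}\,\Sigma_Q\le C\big((\eps N_0)^{-d}+N_0^{-\kappa}\big).
\]
This proves (4) for large $n$. The upper bounds now follow from Theorems 1 and 3, since the coefficients with $|k|>m$ add the same amount to both risks.

For the lower bound, take $g_i,p_i,G,N$ as in part E, and extend the functions evenly in each coordinate. Under hypothesis $i$, let the noise and the signal be independent stationary Gaussian fields. Their spectral densities are $g_i$ and $G-g_i$, evaluated at $M\omega/(\pi N)$. We measure energy in the unit $(2\pi N/M)^d$.

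The law of the data does not depend on $i$. Suppose that the data are revealed on all of ${\bf Z}^d$. Then the conditional mean of the signal is given by the Wiener filter $1-g_i/G$. As in (25), the Bayes risk at each site is at least $O+\Delta-o(1)$.

On the other hand,
\[
R_n^*\le\|f\|_n^2+\sum_{k\in Q_0}v_k-\int_\Omega\frac{s^2}{s+v}.
\]
The first term has mean at most $\int(G-g_i)$, and the second is $o(1)$. For the third, use convexity in $s$, formula (27) for the densities $g_i$ and $G$, and Fatou's lemma. (The proof of (27) applies to $G$ without change.) We get
\[
\E_iR_n^*\le\int(G-g_i)-\int\frac{(G^\eps-g_i^\eps)^2}{G^\eps}+o(1)=\int g_i^\eps\Big(1-\frac{g_i^\eps}{G^\eps}\Big)+o(1).
\]
This is (26), and the proof ends as in part E.

Finally, let $g(e)=1$ and let $f$ be H\"older of order $\beta\in(0,1)$. Then $\sum_{|k|>N}\theta_k^2=O(N^{-2\beta})$, and $\sum_{|k|\le N}v_k\le C(N/M)^{a-\iota}$. Truncation at a dyadic $N\asymp\sqrt M$ shows that $R^*$ decreases as a power of $M$. Since $V\ge c(\log M)^{-b-\iota}$, condition (3) holds for large $n$. \hfill$\Box$

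\vspace{3mm}

{\bf 6. An example.} Let $d=1$. A stationary noise with Hurst index $H$ has spectral density of order $|\omega|^{1-2H}$ near zero, so its energy exponent is $2-2H$. Fix $0<H_1\le H_2<1$. Theorem 4 then applies.

Suppose first that $H\in[H_1,H_2]$ is unknown, together with the level and a slowly varying factor. Then $\Pi=1$. By Remark 1, for every $\eta>0$ there is one estimator that, for every such noise and every H\"older signal, is asymptotically within the factor $1+\eta$ of the best truncation with $N_0\le N\le m$. The constant remains 1 for sums of independent power law noises with indices in $[H_1,H_2]$, mixed in unknown proportions.

Suppose next that the local index may change freely with the frequency inside $[H_1,H_2]$. Then
\[
\Pi=2\,\frac{1-H_1}{1-H_2}-1.
\]
For $H_1=1/2$ and $H_2=3/4$ this equals 3.

The extremal pair of part B shows that two parameters already suffice to produce this loss. Let $c_1,c_2\ge0$ be unknown and not both zero. Then the spectra
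\[
c_1+c_2|\omega|^{-1/2}\qquad\text{and}\qquad\max\big(c_1,\ c_2|\omega|^{-1/2}\big)
\]
form families with $\Pi=1$ and $\Pi=3$ respectively. In the first family, the coloured component leaves a trace of unbounded energy at high frequencies. In the second it leaves no trace there, and so it can be exchanged for a signal.

\vspace{3mm}

{\bf 7. Computational complexity.} The estimator (6) needs the cell energies and one backward pass through the cells. In the setting of Section 4, the fast cosine transform brings the total to $O(n\log n)$ operations. The estimator (5) solves a convex problem with infinitely many constraints. We do not claim a fast algorithm for it.

\vspace{3mm}

\begin{center}{\bf References}\end{center}

\noindent
1. Ostrovsky E., Sirota L. {\it Optimal adaptive nonparametric denoising of multidimensional-time signal.} arXiv preprint, September 2008.\\
2. Bakushinskii A.B. {\it Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion.} USSR Comput. Math. Math. Phys., 1984, v. 24, 181--182.\\
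3. Kindermann S., Neubauer A. {\it On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization.} Inverse Probl. Imaging, 2008, v. 2, 291--299.\\
4. Bauer F., Rei\ss{} M. {\it Regularization independent of the noise level: an analysis of quasi-optimality.} Inverse Problems, 2008, v. 24; arXiv:0710.1045.\\
5. Jahn T. {\it Noise level free regularization of general linear inverse problems under unconstrained white noise.} SIAM/ASA J. Uncertain. Quantif., 2023, v. 11.\\
6. Efromovich S.Yu., Pinsker M.S. {\it A learning algorithm for nonparametric filtering.} Automat. Remote Control, 1984, v. 45.\\
7. Cavalier L., Tsybakov A.B. {\it Sharp adaptation for inverse problems with random noise.} Probab. Theory Related Fields, 2002, v. 123, 323--354.\\
8. Opsomer J., Wang Y., Yang Y. {\it Nonparametric regression with correlated errors.} Statist. Sci., 2001, v. 16, 134--153.\\
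9. Hall P., Lahiri S.N., Polzehl J. {\it On bandwidth choice in nonparametric regression with both short- and long-range dependent errors.} Ann. Statist., 1995, v. 23, 1921--1936.\\
10. Beran J., Feng Y. {\it SEMIFAR models: a semiparametric approach to modelling trends, long-range dependence and nonstationarity.} Comput. Statist. Data Anal., 2002, v. 40, 393--419.\\
11. Johnstone I.M., Silverman B.W. {\it Wavelet threshold estimators for data with correlated noise.} J. Roy. Statist. Soc. B, 1997, v. 59, 319--351.\\
12. Caron E., Dedecker J., Michel B. {\it Gaussian linear model selection in a dependent context.} Electron. J. Statist., 2021, v. 15.\\
13. Eldar Y.C., Merhav N. {\it Minimax MSE-ratio estimation with signal covariance uncertainties.} IEEE Trans. Signal Process., 2005, v. 53, 1335--1347.\\
14. Martin R. {\it Noise power spectral density estimation based on optimal smoothing and minimum statistics.} IEEE Trans. Speech Audio Process., 2001, v. 9, 504--512.\\
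15. Laurent B., Massart P. {\it Adaptive estimation of a quadratic functional by model selection.} Ann. Statist., 2000, v. 28, 1302--1338.\\
16. Bingham N.H., Goldie C.M., Teugels J.L. {\it Regular Variation.} Cambridge University Press, 1987.

\end{document}
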